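\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Acc}{\operatorname{Acc}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Integer Thresholds for Last-Iterate Convergence of Mini-Batch Stochastic Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the accumulation set of mini-batch stochastic approximation at a nondegenerate orbit of minimizers of an analytic finite sum with a compact symmetry group. The result covers every nonincreasing stepsize sequence in the range $\sum_k\alpha_k=\infty$, $\alpha_k=o(1/\log k)$ of the Bolte--Pauwels convergence conjecture. The summands determine a chain of subgroups $H_1\subseteq H_2\subseteq\cdots$, and the accumulation set is almost surely a translate of an orbit of $H_p$, where $p$ is the supremum of the integers $j$ with $\sum_k\alpha_k^j=\infty$. Consequently, either the iterates converge for all these stepsizes, or there is an integer $m$ such that they converge exactly when $\sum_k\alpha_k^m<\infty$. Every $m\ge2$ occurs. At a principal orbit, the conjecture always holds if the group action is polar, and it fails generically, with $m=2$, otherwise. In particular, it fails for low-rank covariance factorization on almost every dataset. We also decide the conjecture for convex piecewise-affine sums with a compact solution set, the class containing Kong's counterexample.
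\end{abstract}

\section{Introduction}\label{sec:introduction}

To minimize a finite sum $J=\frac1n\sum_{i=1}^nf_i$ on $\R^d$, Bolte and Pauwels \cite{BP} analyze the recursion
\begin{equation}\label{eq:recursion}
 w_{k+1}=w_k-\alpha_kd_k,\qquad d_k\in\frac1{|B_k|}\sum_{i\in B_k}D_i(w_k).
\end{equation}
Here the $f_i$ are locally Lipschitz and definable, with definable conservative fields $D_i$, and the batches $B_k$ are independent and uniform among the nonempty subsets of $\{1,\dots,n\}$. For stepsizes with
\begin{equation}\label{eq:steps}
 \sum_k\alpha_k=\infty,\qquad \alpha_k=o(1/\log k),
\end{equation}
they show that the accumulation points of a bounded run are almost surely critical, and they conjecture that the run converges \cite[Remark~12]{BP}. Kong \cite{Kong} disproved the conjecture with two convex functions on $\R$ and a block schedule under which the iterates sweep a whole interval of minimizers.

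The question behind the conjecture remains: for which problems and stepsizes do the iterates converge, and on what do they accumulate otherwise? Kong's example relies on sampling noise tangent to the interval, and the interval collapses to a point under arbitrarily small weight decay. A continuum of minimizers forced by a rotational symmetry, as in matrix factorization or an attention head, is different. It survives weight decay and changes of the data. Moreover, every summand is constant along it, so it carries no tangential noise.

We answer the question for such continua, assuming that the summands are analytic nearby and that the Hessian is nondegenerate in the normal directions. A nonincreasing schedule turns out to matter only through the number of its integer powers that are not summable. For $\alpha_k=(k+1)^{-\gamma}$, the accumulation set can change shape only at $\gamma=\frac12,\frac13,\frac14,\dots$, and each of these values is the exact convergence threshold of some polynomial problem. We also identify the symmetries for which the conjecture is true, and we show that below the threshold even the averaged iterates can miss the minimizers. A separate short argument treats convex problems and extends Kong's conclusion to all nonincreasing schedules in \eqref{eq:steps} that are not square summable.

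The known convergence theorems for general analytic or definable objectives need faster decay. They cover $\gamma>3/4$ \cite{Tadic} and $\gamma>2/3$ \cite{DK} in the analytic case, and steps of order $1/k$ for deterministic subgradient sequences \cite{LaiSong,CS}. That sample gradients are orthogonal to symmetry directions is well known \cite{Kunin}, and the net rotation that such orthogonal motions can produce is classical in mechanics \cite{Guichardet}. The closest earlier work concerns a small constant stepsize $\alpha$. Li, Wang and Arora \cite{LWA}, building on Katzenberger \cite{Katz}, find the limiting motion along a manifold of minimizers over $O(\alpha^{-2})$ steps. It includes a drift caused by normal noise, and formula \eqref{eq:Omega} below is that drift on an orbit. Pashakhanloo and Koulakov \cite{PK} use a diffusion approximation to derive rotational diffusion at rate $\alpha^3$ in a linear autoencoder. To decide almost sure convergence under \eqref{eq:steps}, one must control all orders in $\alpha$ for all time.

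Our proof combines the Poisson equation method \cite{BMP} with optimal truncation of a divergent series, as in Neishtadt \cite{Neishtadt}. The new step is to put the resulting effective generator into Smith normal form, one representation at a time. This produces the integers, and it sorts observables into those that converge and those that average to zero. Products of independent group elements are known to converge modulo a subgroup after centering \cite{Csiszar}. In our setting the increments are dependent, and no centering is allowed.

\vspace*{1em}
\noindent\textit{Notation}. We write $\Acc(\{x_k\})$ for the set of limits of subsequences of $\{x_k\}$. For a batch $B$, put $f_B=|B|^{-1}\sum_{i\in B}f_i$, so that $\E f_B=J$ for a random batch. The point $w_0$ is independent of the batches, $\cF_k=\sigma(w_0,B_0,\dots,B_{k-1})$, and $d_k$ is $\cF_{k+1}$-measurable. Positive constants $c,C$ may change from line to line.

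\vspace*{1em}
\noindent\textit{Organization}. The results are stated in Section~\ref{sec:results} and proved in Sections~\ref{sec:proof}--\ref{sec:remaining}. Section~\ref{sec:discussion} discusses their scope.

\vspace*{1em}
\noindent\textit{AI Usage}. The results and the text were produced by an AI language model.

\section{Setting and main results}\label{sec:results}

This section fixes the stepsizes and the symmetry assumption, and then states the results.

Call $\{\alpha_k\}$ \emph{admissible} if it is deterministic, positive and nonincreasing and satisfies \eqref{eq:steps}. Its \emph{order} is
\[
 p:=\sup\Bigl\{j\in\{1,2,\dots\}:\sum_k\alpha_k^j=\infty\Bigr\}\in\{1,2,\dots,\infty\}.
\]
The sequence $\alpha_0(k+1)^{-\gamma}$ with $0<\gamma\le1$ has order $\lfloor1/\gamma\rfloor$. The schedule in \cite{Kong} has order $2$, and $1/\log^2(k+2)$ has order $\infty$.

Let $G\subseteq O(d)$ be a compact connected group with Lie algebra $\fg$. For $w^*\in\R^d$, let $M=Gw^*$ be its orbit, with tangent space $T=\fg w^*$ and normal space $N=T^\perp$. We assume the following.
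\begin{itemize}
\item[(A)] On a $G$-invariant neighborhood of $M$, each $f_i$ is real analytic and $G$-invariant, and $D_i=\{\nabla f_i\}$. Moreover, $\nabla J(w^*)=0$, and $Q:=\nabla^2J(w^*)$ is positive definite on $N$.
\end{itemize}
Invariance gives, near $M$,
\begin{equation}\label{eq:noether}
 \nabla f_i(gw)=g\nabla f_i(w),\qquad \langle\nabla f_i(w),Aw\rangle=0\qquad(g\in G,\ A\in\fg).
\end{equation}
Hence $Q$ vanishes on $T$ and preserves $N$, and the vectors $\xi_i:=\nabla f_i(w^*)$ and $\xi_B:=\nabla f_B(w^*)$ lie in $N$. We assume nothing about the rank of their covariance. Let $\cE_M$ be the event that $\dist(w_k,M)\to0$.

\begin{theorem}\label{thm:main}
Assume \textup{(A)}. There are closed connected subgroups
\[
 \{I\}=H_1\subseteq H_2\subseteq\dots\subseteq H_\infty\subseteq G,\qquad H_p=H_\infty\text{ for all large }p,
\]
which depend neither on the stepsizes nor on $w_0$, with the following property. For every admissible sequence of order $p\le\infty$, almost surely on $\cE_M$, there is $g\in G$ such that
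\begin{equation}\label{eq:main}
 \Acc(\{w_k\})=gH_pw^*.
\end{equation}
If $\alpha_k=\alpha_0(k+1)^{-\gamma}$, where $0<\gamma<1$ and $1/\gamma$ is not an integer, then in addition $K^{-1}\sum_{k<K}\delta_{w_k}$ converges weakly to the law of $ghw^*$, with $h$ Haar distributed on $H_p$.
\end{theorem}

Define the \emph{threshold} of the orbit by
\[
 m:=\inf\{p<\infty:H_pw^*\ne\{w^*\}\}\in\{2,3,\dots,\infty\}.
\]
If $m=\infty$, the iterates converge almost surely on $\cE_M$ for every admissible sequence. If $m<\infty$, then almost surely on $\cE_M$,
\begin{equation}\label{eq:criterion}
 \{w_k\}\text{ converges}\quad\Longleftrightarrow\quad\sum_k\alpha_k^m<\infty .
\end{equation}

\begin{remark}\label{rem:averaging}
For the polynomial schedules in Theorem~\ref{thm:main}, the Polyak--Ruppert averages $K^{-1}\sum_{k<K}w_k$ converge to $g\int_{H_p}hw^*\,dh$. If $\gamma<1/m$, this point has norm less than $|w^*|$, so it does not belong to $M$.
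\end{remark}

The next theorem describes the possible thresholds. The orbit $M$ is \emph{principal} if the stabilizer of $w^*$ acts trivially on $N$. Given a principal orbit, the action of $G$ is \emph{polar} \cite{Dadok} if $\langle Ax,y\rangle=0$ for all $A\in\fg$ and $x,y\in N$.

\begin{theorem}\label{thm:threshold}
\begin{enumerate}
\item[(a)] Under \textup{(A)}, the group $H_2$ is the closure of $\exp(\R\Omega)$ for an element $\Omega\in\fg$ satisfying
\begin{equation}\label{eq:Omega}
 \langle\Omega w^*,Aw^*\rangle=\E\int_0^\infty\langle Qe^{-tQ}\xi_B,Ae^{-tQ}\xi_B\rangle\,dt\qquad(A\in\fg).
\end{equation}
\item[(b)] Let $M$ be principal and $n\ge2$. Let $\mathcal J$ be the set of tuples $(Q,\xi_1,\dots,\xi_n)$ with $Q$ positive definite on $N$, $\xi_i\in N$ and $\sum_i\xi_i=0$. Each tuple arises from invariant polynomials satisfying \textup{(A)}. If the action is polar, every problem satisfying \textup{(A)} has $m=\infty$. Otherwise, $m=2$ whenever the tuple lies in a certain open subset of $\mathcal J$ of full measure.
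\item[(c)] Every integer $m\ge2$ is the threshold of a sum of four polynomials on $\R^5$ that are invariant under a circle group.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:factorization}
Rotation of a single vector and conjugation of a symmetric matrix are polar actions. The action of $SO(r)$, $r\ge2$, by right multiplication on matrices with $r$ columns and at least $r$ rows is not. Indeed, let $W^*$ have rank $r$, so that its stabilizer is trivial. The matrices $Y_a=W^*(W^{*\top}W^*)^{-1}aa^\top$, $a\in\R^r$, lie in $N$, and $Y_a^\top Y_b$ is not symmetric for generic $a,b$. After stacking $U$ and $V$, this is the symmetry of every model with weight decay that uses two matrices only through $UV^\top$. The query--key product of a standard attention head is an example.
\end{remark}

With a random starting point, the events $\cE_M$ account for all bounded runs. The condition on critical orbits below holds when all of them are nondegenerate, which is the generic situation for smooth invariant functions \cite{Wasserman}.

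\begin{theorem}\label{thm:global}
Let the $f_i$ be analytic and $G$-invariant on $\R^d$, with $D_i=\{\nabla f_i\}$. Suppose that every bounded set meets finitely many critical orbits of $J$, and that each critical orbit either satisfies \textup{(A)} or has a negative Hessian eigenvalue. Let $w_0$ have a density, and let $\{\alpha_k\}$ be admissible with $\alpha_0\max_i\|\nabla^2f_i(0)\|<1$. Then, almost surely on $\{\sup_k|w_k|<\infty\}$, the event $\cE_M$ occurs for an orbit $M$ satisfying \textup{(A)}.
\end{theorem}

\begin{corollary}\label{cor:pca}
Let $2\le r\le d_1<n$ and $f_i(W)=\frac14\|WW^\top-x_ix_i^\top\|_F^2$ for $W\in\R^{d_1\times r}$. For Lebesgue almost every dataset $x_1,\dots,x_n\in\R^{d_1}$, with starting point and stepsizes as in Theorem~\ref{thm:global}, almost surely a bounded run converges if and only if $\sum_k\alpha_k^2<\infty$.
\end{corollary}

Our last result concerns convex plateaus and needs neither smoothness nor symmetry.

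\begin{theorem}\label{thm:convex}
Let $f_i:\R^d\to\R$ be convex and definable with $D_i=\partial f_i$, and let $X^*=\operatorname{argmin}J$ be nonempty and compact. Put $F=(f_1,\dots,f_n)$. For every admissible sequence of order $p\ge2$, the following hold almost surely on $\{\sup_k|w_k|<\infty\}$.
\begin{enumerate}
\item[(a)] $F(\Acc(\{w_k\}))=F(X^*)$. If $F$ is injective on $X^*$, then $\Acc(\{w_k\})=X^*$.
\item[(b)] If the $f_i$ are piecewise affine, then $\{w_k\}$ converges if and only if $F$ is constant on $X^*$.
\end{enumerate}
\end{theorem}

In Kong's example $f_1(x)=x$ on $X^*=[-1,1]$, so (a) applies with any starting point and any selection of subgradients.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

In this section we lift the iterates to $G\times N$, solve a Poisson equation to all orders in each representation of $G$, and deduce the behavior of the group component.

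We begin with coordinates in which the gradient flow leaves the group component unchanged. Fix a complement $\fm$ of $\{A\in\fg:Aw^*=0\}$ in $\fg$. Analytic functions of $y\in N$ are extended to the complexification of $N$, which carries the Hermitian norm.

\begin{lemma}[Coordinates]\label{lem:coordinates}
There are $\rho,\alpha_*,\lambda>0$ and bounded holomorphic maps $\sigma(y)$, $\theta_B(y,\alpha)$, $a_B(y,\alpha)$ on $\{|y|<\rho,\ |\alpha|<\alpha_*\}$, with $\alpha_*|a_B|\le\rho/8$, such that the following hold.
\begin{enumerate}
\item[(i)] For real arguments, $\sigma(y)\in G(w^*+y)$, $\dist(\sigma(y),M)=|y|$, $\theta_B\in\fm$, $a_B\in N$, and
\begin{equation}\label{eq:onestep}
 \sigma(y)-\alpha\nabla f_B(\sigma(y))=e^{\alpha\theta_B(y,\alpha)}\sigma\bigl(y+\alpha a_B(y,\alpha)\bigr).
\end{equation}
\item[(ii)] $\E\theta_B(y,0)=0$, and $\bar a(y):=\E a_B(y,0)$ satisfies $\operatorname{Re}\langle\bar a(y),y\rangle\le-\lambda|y|^2$.
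\end{enumerate}
\end{lemma}

\begin{proof}
For small $y$ there is a unique decomposition
\begin{equation}\label{eq:split}
 -\nabla J(w^*+y)=\vartheta(y)(w^*+y)+\bar a(y),\qquad\vartheta(y)\in\fm,\quad\bar a(y)\in N.
\end{equation}
Both maps are analytic, with $\vartheta(y)=O(|y|^2)$ and $\bar a(y)=-Qy+O(|y|^2)$. Thus $\bar a$ satisfies the inequality in (ii) on a small complex ball, and its flow obeys $|\phi_ty|\le e^{-\lambda t}|y|$ there.

Solve $\dot\Gamma_t=\Gamma_t\vartheta(\phi_ty)$ with $\Gamma_0=I$. Since $\vartheta(\phi_ty)$ decays exponentially, $\Gamma_t(y)$ converges uniformly to an invertible holomorphic matrix $\Gamma_\infty(y)$. This matrix lies in $G$ for real $y$, and $\Gamma_\infty(y)=\Gamma_t(y)\Gamma_\infty(\phi_ty)$. Define
\[
 \sigma(y):=\Gamma_\infty(y)^{-1}(w^*+y).
\]
For small real $y$ we have $\dist(\sigma(y),M)=\dist(w^*+y,M)=|y|$. By \eqref{eq:noether} and \eqref{eq:split}, the curve $\sigma(\phi_ty)=\Gamma_\infty(y)^{-1}\Gamma_t(y)(w^*+\phi_ty)$ solves $\dot w=-\nabla J(w)$. Hence $-\nabla J(\sigma(y))=\sigma'(y)\bar a(y)$.

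The map $(\theta,y)\mapsto e^\theta\sigma(y)$ is an analytic diffeomorphism near the origin of $\fm\times N$. In these coordinates, the left side of \eqref{eq:onestep} is analytic in $(y,\alpha)$ and equals $(0,y)$ at $\alpha=0$. This defines $\theta_B$ and $a_B$. Differentiating \eqref{eq:onestep} at $\alpha=0$ and averaging over $B$ gives $\E\theta_B(y,0)=0$ and $\E a_B(y,0)=\bar a(y)$. Finally, shrink $\rho$ and then $\alpha_*$.
\end{proof}

Fix $\nu$ with $\alpha_\nu<\alpha_*$ and an $\cF_\nu$-measurable pair $(g_\nu,y_\nu)\in G\times N$ with $|y_\nu|<\rho/8$. The \emph{lifted chain} is
\begin{equation}\label{eq:lift}
 g_{k+1}=g_ke^{\alpha_k\theta_{B_k}(y_k,\alpha_k)},\qquad y_{k+1}=y_k+\alpha_ka_{B_k}(y_k,\alpha_k),
\end{equation}
run until $\tau:=\inf\{k\ge\nu:|y_k|\ge\rho/8\}$. It satisfies $|y_k|<\rho/4$ for $k\le\tau$.

When $\dist(w_\nu,M)<\rho/8$, we can measurably choose the initial pair so that $w_\nu=g_\nu\sigma(y_\nu)$. Then \eqref{eq:noether} and \eqref{eq:onestep} give $w_k=g_k\sigma(y_k)$ for $\nu\le k\le\tau$. On $\cE_M$, every sufficiently large $\nu$ therefore yields
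\begin{equation}\label{eq:reduction}
 \tau=\infty\qquad\text{and}\qquad|w_k-g_kw^*|\to0.
\end{equation}
It thus suffices to study $\{g_k\}$ on $\{\tau=\infty\}$ for a fixed $\nu$. We first check that this event can have positive probability.

\begin{lemma}\label{lem:trapping}
If $\{\alpha_k\}$ has finite order $p$, $y_\nu=0$ and $\nu$ is large, then $\Pp(\tau=\infty)>0$.
\end{lemma}

\begin{proof}
On $\{k<\tau\}$, Taylor's formula and Young's inequality give
\[
 \E\bigl[|y_{k+1}|^{2p}\mid\cF_k\bigr]-|y_k|^{2p}
 \le-2p\lambda\alpha_k|y_k|^{2p}+C\alpha_k^2(|y_k|+\alpha_k)^{2p-2}\le C\alpha_k^{p+1}.
\]
Hence $(\rho/8)^{2p}\,\Pp(\tau<\infty)\le C\sum_{k\ge\nu}\alpha_k^{p+1}$, which tends to $0$ as $\nu\to\infty$.
\end{proof}

Now fix a unitary representation $\pi$ of $G$ on a finite-dimensional complex space $V$. For a holomorphic function $u$ with values in $V$ or $\operatorname{End}(V)$, put $\|u\|_s=\sup_{|y|<s}|u(y)|$ and
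\[
 (P_\alpha u)(y):=\E\Bigl[e^{\alpha\,d\pi(\theta_B(y,\alpha))}u\bigl(y+\alpha a_B(y,\alpha)\bigr)\Bigr].
\]
On $\{k<\tau\}$ we then have
\begin{equation}\label{eq:transition}
 \E[\pi(g_{k+1})u(y_{k+1})\mid\cF_k]=\pi(g_k)(P_{\alpha_k}u)(y_k).
\end{equation}
The Taylor coefficients of $P_\alpha$ in $\alpha$ are differential operators, so $P_\alpha$ also acts on formal power series in $\alpha$. A formal series $\sum_j\alpha^ju_j$ with coefficients in a normed space is \emph{Gevrey} if $\|u_j\|\le C^{j+1}j!$ for some $C$ and all $j$.

The next lemma removes the dependence of the drift on $y$, to all orders.

\begin{lemma}[Effective generator]\label{lem:cell}
There are formal series
\[
 U=I+\sum_{j\ge1}\alpha^jU_j(y),\qquad\Lambda=\sum_{j\ge2}\alpha^j\Lambda_j,
\]
with $U_j$ holomorphic and $\operatorname{End}(V)$-valued, $U_j(0)=0$ and $\Lambda_j\in\operatorname{End}(V)$, such that
\begin{equation}\label{eq:cell}
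 (P_\alpha-I)U=\Lambda .
\end{equation}
Both series are Gevrey, the first for the norm $\|\cdot\|_{\rho/2}$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:coordinates}(ii), we can write $P_\alpha=I+\alpha\cD+\alpha^2R_\alpha$ with $\cD u=u'\bar a$. The operator
\[
 (S\psi)(y):=\int_0^\infty\bigl(\psi(\phi_ty)-\psi(0)\bigr)\,dt
\]
preserves holomorphy on balls about $0$. It satisfies $(S\psi)(0)=0$ and $\cD S\psi=\psi(0)-\psi$. Define the formal series
\[
 U:=\sum_{l\ge0}(\alpha SR_\alpha)^lI,\qquad\Lambda:=\alpha^2(R_\alpha U)(0).
\]
Then $U=I+\alpha SR_\alpha U$, so $\alpha\cD U=\Lambda-\alpha^2R_\alpha U$. This is \eqref{eq:cell}.

For the bounds, let $\rho/2\le s\le\rho$ and $|y|<s$. The function $\alpha\mapsto(P_\alpha u)(y)$ is holomorphic and bounded by $C\|u\|_s$ on a disc of radius $2c(s-|y|)$. Cauchy's estimate gives
\begin{equation}\label{eq:cauchy}
 |(R_\alpha u)(y)|\le C(s-|y|)^{-2}\|u\|_s\qquad\text{for }|\alpha|\le c(s-|y|).
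\end{equation}
Let $\delta>0$ satisfy $s-\delta\ge\rho/2$, and let $|y|<s-\delta$ and $|\alpha|\le c\delta$. We split the integral defining $(SR_\alpha u)(y)$ at $t=1$.

For $t\le1$ we have $s-|\phi_ty|\ge\delta+c_1t$, where $c_1=(1-e^{-\lambda})\rho/2$. By \eqref{eq:cauchy}, this part of the integral is at most $C\delta^{-1}\|u\|_s$. On the ball of radius $e^{-\lambda}(s-\delta)$, \eqref{eq:cauchy} gives $|R_\alpha u|\le C\|u\|_s$. For $t\ge1$, the Schwarz lemma therefore bounds the integrand by $Ce^{-\lambda t}\|u\|_s$. Altogether,
\begin{equation}\label{eq:loss}
 \|SR_\alpha u\|_{s-\delta}\le C\delta^{-1}\|u\|_s\qquad\text{for }|\alpha|\le c\delta .
\end{equation}

Given $j\ge1$, apply \eqref{eq:loss} up to $j$ times with $\delta=\rho/(2j)$. For a constant $c$ independent of $j$, the function $U^{[j]}=\sum_{l\le j}(\alpha SR_\alpha)^lI$ is holomorphic and bounded by $2$ on $\{|y|<\rho/2,\ |\alpha|<c/j\}$. By \eqref{eq:cauchy}, $|(R_\alpha U^{[j]})(0)|\le C$ there. The coefficients of $\alpha^j$ in these two functions are $U_j$ and $\Lambda_{j+2}$. Cauchy's estimate bounds both by $C(j/c)^j\le C(e/c)^jj!$.
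\end{proof}

Scalar Gevrey series are closed under sums and products, under inversion when the constant term is nonzero, and under division by $\alpha$ when it is zero. This follows from $i!\,j!\le(i+j)!$ and $(j+1)!\le2^jj!$. They therefore form a discrete valuation ring with maximal ideal generated by $\alpha$.

Over this ring $\Lambda$ has a Smith normal form. That is, there are $V$-valued Gevrey series $v_l,z_l$ and exponents $m_l\in\{2,3,\dots,\infty\}$, for $1\le l\le\dim V$, such that
\begin{equation}\label{eq:smith}
 \Lambda v_l=\alpha^{m_l}z_l\qquad(\alpha^\infty:=0),
\end{equation}
and such that the constant terms $\{v_l(0)\}$ and $\{z_l(0)\}$ are two bases of $V$. For finite $p$, define
\[
 V_p:=\operatorname{span}\{v_l(0):m_l>p\},\qquad E_p:=\operatorname{span}\{z_l(0):m_l\le p\},
\]
so that $\dim V_p+\dim E_p=\dim V$. Put $V_\infty:=\bigcap_pV_p=\operatorname{span}\{v_l(0):m_l=\infty\}$.

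The next two lemmas give the dynamical meaning of these spaces.

\begin{lemma}[Convergent observables]\label{lem:frozen}
If $\{\alpha_k\}$ has order $p\le\infty$ and $v\in V_p$, then $\pi(g_k)v$ converges almost surely on $\{\tau=\infty\}$.
\end{lemma}

\begin{proof}
We may assume that $v=v_l(0)$. The series $Uv_l=\sum_j\alpha^ju_j$ is Gevrey, has $u_0\equiv v$, and satisfies $(P_\alpha-I)Uv_l=\alpha^{m_l}z_l$. We construct truncations $u^{(k)}$ such that $\|u^{(k)}-v\|_{\rho/2}\to0$ and
\begin{equation}\label{eq:summable}
 \sum_k\Bigl(\|(P_{\alpha_k}-I)u^{(k)}\|_{\rho/4}+\|u^{(k+1)}-u^{(k)}\|_{\rho/2}\Bigr)<\infty .
\end{equation}

If $p<\infty$, take $u^{(k)}=\sum_{j\le p}\alpha_k^ju_j$. Since $m_l>p$, the two terms in \eqref{eq:summable} are $O(\alpha_k^{p+1})$ and $O(\alpha_k-\alpha_{k+1})$. Both are summable.

If $p=\infty$, then $m_l=\infty$. Choose $0<c<\alpha_*/e$ so that $\|u_j\|_{\rho/2}(ec/j)^j\le C2^{-j}$ for all $j\ge1$. For $\ell\ge1$, the function $(P_\alpha-I)\sum_{j\le\ell}\alpha^ju_j$ is holomorphic on $\{|y|<\rho/4,\ |\alpha|<ec/\ell\}$ and bounded there independently of $\ell$. It vanishes to order greater than $\ell$ at $\alpha=0$. By the Schwarz lemma, it is at most $Ce^{-\ell}$ for $|\alpha|\le c/\ell$. Take
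\[
 u^{(k)}=\sum_{j\le c/\alpha_k}\alpha_k^ju_j .
\]
The first term in \eqref{eq:summable} is $O(e^{-c/\alpha_k})$, which is summable because $\alpha_k=o(1/\log k)$. For $j\ge1$, the sequence $k\mapsto\alpha_k^j\mathbf 1_{\{\alpha_k\le c/j\}}$ has total variation at most $2(c/j)^j$. The second terms therefore sum to at most $2C\sum_j2^{-j}$. Dominated convergence gives $u^{(k)}\to v$.

In both cases, let $Z_k=\pi(g_k)u^{(k)}(y_k)$, stopped at $\tau$. This process is bounded. By \eqref{eq:transition} and \eqref{eq:summable}, its conditional mean increments are dominated by a summable deterministic sequence. It is therefore the sum of a bounded martingale and an absolutely convergent series, and it converges almost surely. On $\{\tau=\infty\}$ we have $Z_k-\pi(g_k)v\to0$.
\end{proof}

\begin{lemma}[Observables with zero average]\label{lem:averaged}
Let $q\ge1$ be an integer with $\sum_k\alpha_k^q=\infty$, and put $c_k=\alpha_k^q$. If $\alpha_k=\alpha_0(k+1)^{-\gamma}$ with $q\gamma<1$, we also allow $c_k=1$. Set $t_k=\sum_{j\le k}c_j$. For every $z\in E_q$, almost surely on $\{\tau=\infty\}$,
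\[
 \frac1{t_K}\sum_{k=\nu}^Kc_k\pi(g_k)z\longrightarrow0 .
\]
\end{lemma}

\begin{proof}
We may assume that $z=z_l(0)$ with $m_l\le q$. Let $u(y,\alpha)$ be the truncation of $\alpha^{q-m_l}Uv_l$ at degree $q$, so that $(P_\alpha-I)u=\alpha^qz+O(\alpha^{q+1})$. Let $Z_k=\pi(g_k)u(y_k,\alpha_k)$, stopped at $\tau$, and let $\Delta_k=Z_{k+1}-\E[Z_{k+1}\mid\cF_k]$. On $\{k<\tau\}$, \eqref{eq:transition} gives
\begin{equation}\label{eq:decomposition}
 Z_{k+1}-Z_k-\Delta_k=\alpha_k^q\bigl(\pi(g_k)z+e_k\bigr)+e_k',
\end{equation}
where $|e_k|\le C\alpha_k$ and $|e_k'|\le C(\alpha_k-\alpha_{k+1})$. Since $Z_k$ is bounded,
\[
\begin{aligned}
 \E|\Delta_k|^2&=\E|Z_{k+1}|^2-\E\bigl|\E[Z_{k+1}\mid\cF_k]\bigr|^2\\
 &\le\E|Z_{k+1}|^2-\E|Z_k|^2+C(\alpha_k^q+\alpha_k-\alpha_{k+1}).
\end{aligned}
\]

Put $b_k=c_k/(t_k\alpha_k^q)$. For the two choices of weights, $b_k$ equals $1/t_k$ and $\alpha_0^{-q}(k+1)^{q\gamma-1}$, respectively. In both cases $b_k\downarrow0$ and $\sum_kb_k^2\alpha_k^q<\infty$. Summation by parts gives $\sum_kb_k^2\E|\Delta_k|^2<\infty$, so $\sum_kb_k\Delta_k$ converges almost surely. The series $\sum_kb_k(Z_{k+1}-Z_k)$ converges by Dirichlet's test, and $\sum_kb_ke_k'$ converges absolutely.

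By \eqref{eq:decomposition}, the series $\sum_k(c_k/t_k)(\pi(g_k)z+e_k)$ converges almost surely on $\{\tau=\infty\}$. The claim follows from Kronecker's lemma, since $t_k\to\infty$ and $e_k\to0$.
\end{proof}

It remains to assemble the representations. We use the Kawada--It\^o theorem \cite{KI}: a probability measure $\mu$ on a compact metrizable group with $\mu*\mu=\mu$ is the Haar measure of a closed subgroup.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\pi$ range over the countably many irreducible representations of $G$, and fix a normal form \eqref{eq:smith} for each. These objects do not depend on the stepsizes.

Let $\{\alpha_k\}$ have finite order $p$. Consider a path of the lifted chain with $\tau=\infty$ on which the conclusions of Lemmas~\ref{lem:frozen} and~\ref{lem:averaged} hold for all $\pi$, with $q=p$. Almost every path with $\tau=\infty$ qualifies. By Lemma~\ref{lem:trapping} with $\alpha_k=(k+1)^{-1/p}$, such paths exist for every finite $p$.

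If $v\in V_p\cap E_p$, then $\pi(g_k)v$ converges to a vector of norm $|v|$, while its weighted averages tend to $0$. Thus $v=0$, and counting dimensions gives $V=V_p\oplus E_p$. Let $\Pi_p^\pi$ be the projection onto $V_p$ along $E_p$.

Let $g$ be any accumulation point of $\{g_k\}$. Then $\pi(g^{-1}g_k)v\to v$ for $v\in V_p$, and hence
\[
 \frac1{t_K}\sum_{k=\nu}^Kc_k\,\pi(g^{-1}g_k)\longrightarrow\Pi_p^\pi\qquad\text{for every }\pi .
\]
By the Peter--Weyl theorem, the measures $t_K^{-1}\sum_{k=\nu}^Kc_k\delta_{g^{-1}g_k}$ converge weakly to the unique probability measure $\mu_p$ with $\int\pi\,d\mu_p=\Pi_p^\pi$ for all $\pi$. This measure is independent of the path and depends on the stepsizes only through $p$. Its Fourier coefficients are projections, so $\mu_p*\mu_p=\mu_p$. Therefore $\mu_p$ is the Haar measure of a closed subgroup $H_p$, and $V_p$ is the space of vectors fixed by $\pi(H_p)$. Moreover,
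\begin{equation}\label{eq:duality}
 H_p=\{h\in G:\pi(h)v=v\text{ for all }\pi\text{ and all }v\in V_p\},
\end{equation}
because every $h$ in the right side satisfies $\delta_h*\mu_p=\mu_p$.

Weak convergence shows that every point of $gH_p$ is an accumulation point of $\{g_k\}$. If $g'$ is any accumulation point, then $g^{-1}g'$ fixes every $V_p$ pointwise, and so it lies in $H_p$ by \eqref{eq:duality}. Thus
\begin{equation}\label{eq:coset}
 \Acc(\{g_k\})=gH_p .
\end{equation}
This set is connected, because $G$ is compact and $g_{k+1}-g_k\to0$. Since $V_1=V$ and $V_{p+1}\subseteq V_p$, \eqref{eq:duality} gives $H_1=\{I\}$ and $H_p\subseteq H_{p+1}$. A strict inclusion of connected Lie groups increases the dimension, so the chain is constant from some index $q$ on. Put $H_\infty=H_q$. Then $V_\infty=V_q$ for every $\pi$.

For a sequence of order $\infty$, Lemma~\ref{lem:frozen} applies to $V_\infty=V_q$ and Lemma~\ref{lem:averaged} applies to $E_q$. The same argument then gives \eqref{eq:coset} with $p=\infty$.

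Now \eqref{eq:reduction} and \eqref{eq:coset} yield \eqref{eq:main}. For the polynomial schedules in the theorem we have $p\gamma<1$, and the choice $c_k=1$ gives the convergence of the empirical measures.
\end{proof}

\section{Proof of Theorem~\ref{thm:threshold}}\label{sec:threshold}

All three parts come from locating the first nonzero coefficient of $\Lambda$.

\begin{proof}[Proof of (a)]
Let $\vartheta_2$ be the quadratic part of $\vartheta$. Pair \eqref{eq:split} with $A(w^*+y)$ and use \eqref{eq:noether}. The terms of second order give $\langle\vartheta_2(y)w^*,Aw^*\rangle=\langle Qy,Ay\rangle$. The definition of $\sigma$ gives
\[
 \sigma(y)=w^*+y-\kappa(y)+O(|y|^3),\qquad\kappa(y):=\int_0^\infty\vartheta_2(e^{-tQ}y)w^*\,dt\in T .
\]
Expand \eqref{eq:onestep} in $\alpha$ at $y=0$. The first order gives $\theta_B(0,0)=0$ and $a_B(0,0)=-\xi_B$. The $T$-component of the second order gives $\partial_\alpha\theta_B(0,0)w^*=\kappa(\xi_B)$. Thus $\Omega:=\E\,\partial_\alpha\theta_B(0,0)$ satisfies \eqref{eq:Omega}, and $\Lambda_2=(R_0I)(0)=d\pi(\Omega)$.

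By \eqref{eq:smith}, $V_2=\ker\Lambda_2$. Hence $H_2$ and the closure of $\exp(\R\Omega)$ have the same fixed vectors in every irreducible representation. Their Haar measures are therefore equal, and so are the groups.
\end{proof}

\begin{proof}[Proof of (b)]
Since $M$ is principal, for each $v\in N$ the function $g(w^*+y)\mapsto\langle v,y\rangle$ is well defined, smooth and invariant on a tubular neighborhood of $M$. Approximate it in $C^1$ by polynomials and average them over $G$. This shows that the gradients at $w^*$ of invariant polynomials form a dense subspace of $N$, and hence all of $N$. There is thus an invariant polynomial map $\Phi:\R^d\to N$ with $\Phi(w^*+y)=y+O(|y|^2)$. The polynomials $f_i=\frac12\langle Q\Phi,\Phi\rangle+\langle\xi_i,\Phi\rangle$ realize a given tuple.

Suppose that the action is polar, and note that $w^*\in N$. For $x\in N$ near $w^*$, the space $\fg x$ lies in $T$ and has dimension at least $\dim T$, so it equals $T$. By \eqref{eq:noether}, $\nabla f_i(x)\in N$. Hence $\vartheta\equiv0$, $\sigma(y)=w^*+y$ and $\theta_B\equiv0$. The sequence $\{g_k\}$ is constant, so $m=\infty$.

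Suppose that the action is not polar. Choose $A\in\fg$ and orthonormal $e_1,e_2\in N$ with $\langle e_1,Ae_2\rangle\ne0$. The right side of \eqref{eq:Omega} is an analytic function on the convex set $\mathcal J$. Take $Qe_1=e_1$, $Qe_2=2e_2$, $\xi_1=-\xi_2=e_1+e_2$, and $\xi_i=0$ for $i>2$. The value at this tuple is a positive multiple of $-\frac13\langle e_1,Ae_2\rangle$. The function is therefore nonzero on an open set of full measure. On that set $\Omega w^*\ne0$, and $m=2$ by (a).
\end{proof}

\begin{proof}[Proof of (c)]
Let the unit circle act on $\C^2\times\R$ by $g(z_0,z_1,s)=(gz_0,gz_1,s)$, and let $w^*=(1,0,0)$. The invariants
\[
 x=\tfrac12(|z_0|^2-1),\qquad\zeta=\zeta_1+\ii\zeta_2=\bar z_0z_1,\qquad s
\]
are analytic coordinates on $w^*+N$ near $w^*$, and we use them as $y$. Put $q=m-2$ and
\[
 J=\tfrac12(x^2+\zeta_1^2+2\zeta_2^2+s^2),\qquad f_{1,2}=J\pm s,\qquad f_{3,4}=J\pm s^q(\zeta_1+\zeta_2).
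\]
Then (A) holds with $Q=\operatorname{diag}(1,1,2,1)$ on $N$. We have $f_B=J+\varepsilon s+\eta s^q(\zeta_1+\zeta_2)$, where the random coefficients $\varepsilon,\eta$ are centered and uncorrelated, with positive variances. For $q=0$ and $A=\ii$, the right side of \eqref{eq:Omega} is $\E\eta^2/3$, so the threshold is $2$.

Assume from now on that $q\ge1$, and take $\pi(g)=g$. This character is faithful and the action on $M$ is free. It therefore suffices to show that the scalar series $\Lambda$ vanishes to order exactly $q+2$.

Put $\psi=\zeta_1+2\ii\zeta_2+(1+\ii)\eta s^q$ and $\chi=x+\bar\psi\zeta/(1+2x)$. One step of the method gives
\[
\begin{gathered}
 z_0^+=(1-\alpha\chi)z_0,\qquad\zeta^+=(1-\alpha\bar\chi)\bigl(\zeta-\alpha(1+2x)\psi\bigr),\\
 s^+=s-\alpha\bigl(s+\varepsilon+q\eta s^{q-1}(\zeta_1+\zeta_2)\bigr).
\end{gathered}
\]
Give $x$ and $s$ weight $1$, give $\alpha$ weight $2$, and give $\zeta_1,\zeta_2$ weight $q+1$. Write $O_j$ for a formal series in $(y,\alpha)$ whose monomials all have weight at least $j$. The increments are
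\begin{equation}\label{eq:increments}
\begin{gathered}
 \Delta x=-\alpha x+O_4,\qquad\Delta s=-\alpha\varepsilon-\alpha s+O_4,\\
 \Delta\zeta=-\alpha(1+2x)(1+\ii)\eta s^q-\alpha(\zeta_1+2\ii\zeta_2)+O_{q+4}.
\end{gathered}
\end{equation}

The gradient flow of $J$ preserves $\{\zeta=0\}$ and satisfies $\frac d{dt}\arg z_0=\zeta_1\zeta_2/(1+2x)$. Integrating over $t\ge0$ gives $\Gamma_\infty(y)=e^{\ii\beta(y)}$, where $\beta$ vanishes to second order on $\{\zeta=0\}$ and $\beta=\zeta_1\zeta_2/3+O_{2q+3}$. The group increment in \eqref{eq:onestep} is therefore
\[
 \alpha\theta_B=\ii\bigl(\arg(1-\alpha\chi)+\Delta\beta\bigr)=O_{2q+3}.
\]
Its part linear in $\alpha$ has mean zero by Lemma~\ref{lem:coordinates}(ii). By \eqref{eq:increments} and $\operatorname{Im}\chi=O_{2q+1}$, the remaining part is $\frac{\ii}3\alpha^2\eta^2s^{2q}+O_{2q+5}$. Hence, with $c_0=\ii\,\E\eta^2/3\ne0$,
\begin{equation}\label{eq:source}
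 (P_\alpha-I)1=c_0\alpha^2s^{2q}+O_{2q+5}.
\end{equation}
If $u$ is homogeneous of weight $j$, Taylor's formula and \eqref{eq:increments} give $(P_\alpha-I)u=\alpha\cL u+O_{j+3}$, where
\[
 \cL=-\langle Qy,\nabla\rangle+\frac\alpha2\Bigl(\E\varepsilon^2\,\partial_s^2+\E\eta^2\,s^{2q}(\partial_{\zeta_1}+\partial_{\zeta_2})^2\Bigr)
\]
preserves weights.

We claim that $U-1=O_{2q+2}$. Otherwise, let $u$ be its part of lowest weight $j<2q+2$. By \eqref{eq:cell} and \eqref{eq:source}, $\cL u$ does not depend on $y$. Let $h(y)\ne0$ be the coefficient of the lowest power of $\alpha$ in $u$. Since $h(0)=0$, the corresponding coefficient $-\langle Qy,\nabla h\rangle$ of $\cL u$ is not constant. This contradiction proves the claim.

It follows that $\Lambda=O(\alpha^{q+2})$, and that the part $u$ of $U$ of weight $2q+2$ satisfies
\[
 \alpha\cL u+c_0\alpha^2s^{2q}=\Lambda_{q+2}\alpha^{q+2}.
\]
Set $\alpha=1$ in this polynomial identity. The diffusion generated by $\cL$ has a stationary law with finite moments of all orders: $x=0$, $s$ is a stationary Ornstein--Uhlenbeck process, and $\zeta_1,\zeta_2$ are exponentially weighted stochastic integrals of $s^q$. Integrating against this law removes $\cL u$ and gives $\Lambda_{q+2}=c_0\E s^{2q}\ne0$.
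\end{proof}

\section{Proofs of the remaining results}\label{sec:remaining}

We first show that saddle orbits are avoided. The argument adapts the measure-zero method of \cite{Lee} to iterates that may wander along the orbit.

\begin{proof}[Proof of Theorem~\ref{thm:global}]
Under \eqref{eq:steps}, the accumulation set of a bounded run is almost surely connected and critical \cite[Sections~4--6]{Benaim}. It therefore lies in one of the countably many critical orbits. Let $M$ be a critical orbit with a negative Hessian eigenvalue. We must show that $\Pp(\cE_M)=0$.

Let $k_j$ be the first index with $\sum_{k<k_j}\alpha_k\ge j$, and let $\Psi_j$ be the composition of the steps with $k_j\le k<k_{j+1}$. The maximal Hoeffding inequality, \eqref{eq:steps} and the Borel--Cantelli lemma show that almost surely, for every batch $B$,
\[
 \max_{k_j\le K<k_{j+1}}\Bigl|\sum_{k=k_j}^K\alpha_k\bigl(\mathbf 1_{\{B_k=B\}}-\Pp(B_k=B)\bigr)\Bigr|\longrightarrow0 .
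\]
Fix a batch sequence with this property. Apply summation by parts and Gronwall's inequality to the recursion and to its derivative in the starting point. This gives $\Psi_j\to\Psi$ in $C^1$ near $M$, where $\Psi$ is the time-one map of $-\nabla J$.

For $x\in M$ we have $\Psi(x)=x$ and $\Psi'(x)=e^{-\nabla^2J(x)}$. Let $\Pi_x$ be the orthogonal projection onto the negative spectral subspace of $\nabla^2J(x)$, and let $\mathcal C_x=\{v:|\Pi_xv|\ge|v-\Pi_xv|\}$. The map $\Psi'(x)$ expands the range of $\Pi_x$ by a factor at least $\mu>1$, and it does not expand the kernel.

For small $\delta$ and large $j_0$, let $Y$ be the closed set of points whose trajectory under $\Psi_{j_0},\Psi_{j_0+1},\dots$ stays within $\delta^2$ of $M$. Take two such trajectories, with differences $v_j$, and let $x_j\in M$ be nearest to the first. If $|v_j|\le\delta$, then
\[
 |v_{j+1}-\Psi'(x_j)v_j|\le\eta|v_j|,\qquad\|\Pi_{x_{j+1}}-\Pi_{x_j}\|\le\eta,
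\]
where $\eta\to0$ as $\delta\to0$ and $j_0\to\infty$. If also $v_j\in\mathcal C_{x_j}$, it follows that $v_{j+1}\in\mathcal C_{x_{j+1}}$ and $|\Pi_{x_{j+1}}v_{j+1}|\ge\sqrt\mu\,|\Pi_{x_j}v_j|$.

Suppose that $v_{j_0}\in\mathcal C_{x_{j_0}}$ and $0<|v_{j_0}|\le\delta$. Then some later $v_j$ lies in $\mathcal C_{x_j}$ and has $\delta<|v_j|\le C\delta$, so $|\Pi_{x_j}v_j|\ge\delta/\sqrt2$. However, both points are within $\delta^2$ of $M$, and $\Pi_{x_j}$ annihilates $T_{x_j}M$. Hence $|\Pi_{x_j}v_j|\le C\delta^2$, a contradiction for small $\delta$.

Each point of $Y$ is thus the vertex of a truncated solid cone containing no other point of $Y$. By the Lebesgue density theorem, $Y$ is null. Each step map is analytic with invertible derivative at $0$, so preimages of null sets are null. Taking the union over $j_0$, the starting points that lead to $\cE_M$ form a null set. Fubini's theorem completes the proof.
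\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pca}]
For almost every dataset, we may rotate coordinates so that $\Sigma:=\frac1n\sum_ix_ix_i^\top=\operatorname{diag}(\mu_1,\dots,\mu_{d_1})$ with $\mu_1>\dots>\mu_{d_1}>0$. Let $G=SO(r)$ act on the right.

At a critical point, $\Sigma W=WW^\top W$, so $WW^\top$ is diagonal with $b$th entry $0$ or $\mu_b$. Hence there are finitely many critical orbits. If the $b$th entry vanishes for some $b\le r$, there is a unit vector $v$ with $|Wv|^2<\mu_b$. The Hessian form at $e_bv^\top$ then equals $|Wv|^2-\mu_b<0$. The remaining orbits are that of $W^*=\sum_{a\le r}\sqrt{\mu_a}\,e_ae_a^\top$ and its mirror image, which has the same threshold.

At $W^*$ we have $N=\{ZW^*:Z=Z^\top\}$ and $\xi_i=(\Sigma-x_ix_i^\top)W^*$. Put $\epsilon_b=1$ for $b\le r$ and $\epsilon_b=-1$ for $b>r$. On $N$, the Hessian multiplies the entry $(b,a)$ by $\mu_a+\epsilon_b\mu_b>0$. Thus (A) holds and Theorem~\ref{thm:global} applies.

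By exchangeability and $\sum_i\xi_i=0$, the covariance of $\xi_B$ is a positive multiple of $\sum_i\xi_i\otimes\xi_i$. Write $x_{ib}=\sqrt{n\mu_b}\,O_{ib}$, where $O\in\R^{n\times d_1}$ has orthonormal columns. For the generator $A$ that rotates the first two columns of $W$, the right side of \eqref{eq:Omega} is a nonzero multiple of
\[
 \sum_{b=1}^{d_1}\frac{\mu_b}{\mu_1+\mu_2+2\epsilon_b\mu_b}\sum_{i=1}^nO_{i1}O_{i2}O_{ib}^2 .
\]
Take the columns of $O$ to be coordinate vectors, and rotate the first two by an angle $t$ in their plane. The expression becomes
\[
 \frac{\sin4t}4\Bigl(\frac{\mu_2}{\mu_1+3\mu_2}-\frac{\mu_1}{3\mu_1+\mu_2}\Bigr),
\]
which is not identically zero. The Stiefel manifold is connected because $n>d_1$. For each spectrum, the expression is therefore nonzero for almost every $O$. Hence $m=2$ for almost every dataset, and \eqref{eq:criterion} applies.
\end{proof}

We finish with the convex case, where a Gaussian test function drives the iterates toward any prescribed vector of losses.

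\begin{proof}[Proof of Theorem~\ref{thm:convex}]
By \cite{BP}, a bounded run almost surely has $\Acc(\{w_k\})\subseteq X^*$.

(a) Fix $z\in X^*$ and $R,\epsilon>0$, and let $L$ bound the subgradients on $\{|w|\le R\}$. Let $\tau$ be the first time $k\ge\nu$ at which $|w_k|>R$ or $|F(w_k)-F(z)|<\epsilon$. Put $Y_k=f_{B_k}(w_k)-f_{B_k}(z)$. For $\nu\le k<\tau$, convexity gives
\[
 |w_{k+1}-z|^2\le|w_k-z|^2-2\alpha_kY_k+L^2\alpha_k^2 .
\]
Here $Y_k$ is bounded and $\E[Y_k\mid\cF_k]=J(w_k)-J(z)\ge0$. The singleton batches give $\E[Y_k^2\mid\cF_k]\ge2^{-n}\epsilon^2$. Choose $K$ with $2^{1-n}K^2\epsilon^2-KL^2\ge2$, and set $Z_k=e^{-K|w_k-z|^2}$. For $\nu$ large and $\nu\le k<\tau$, Taylor's formula yields
\[
 \E[Z_{k+1}\mid\cF_k]\ge Z_k(1+2\alpha_k^2-C\alpha_k^3)\ge Z_k+e^{-K(R+|z|)^2}\alpha_k^2 .
\]
Since $Z_k\le1$, we obtain $\E\sum_{\nu\le k<\tau}\alpha_k^2<\infty$. Hence $\tau<\infty$ almost surely. Let $R,\epsilon,\nu$ run through countable sets and $z$ through a countable dense subset of $X^*$. By compactness, $F(X^*)\subseteq F(\Acc(\{w_k\}))$ for almost every bounded run.

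(b) By (a), convergence forces $F$ to be constant on $X^*$. Conversely, suppose that it is constant. Let $\Pi$ be the orthogonal projection onto the linear space parallel to the affine hull of $X^*$, and let $X^*$ contain a relative ball with center $z$ and radius $2\epsilon>0$.

For piecewise-affine convex functions, each $x\in X^*$ has a neighborhood on which $\partial f_B(w)\subseteq\partial f_B(x)$ for all $B$. By compactness, for large $k$ there is $x_k\in X^*$ with $|x_k-w_k|\le\epsilon$ and $d_k\in\partial f_{B_k}(x_k)$. Since $f_{B_k}$ is constant on $X^*$, we have $\langle\Pi d_k,x_k-z\rangle\ge2\epsilon|\Pi d_k|$. Thus $\langle\Pi d_k,w_k-z\rangle\ge\epsilon|\Pi d_k|$, and for large $k$,
\[
 |\Pi(w_{k+1}-z)|^2\le|\Pi(w_k-z)|^2-\epsilon\alpha_k|\Pi d_k| .
\]
Therefore $\sum_k|\Pi(w_{k+1}-w_k)|<\infty$. As $(I-\Pi)(w_k-z)\to0$, the iterates converge.
\end{proof}

\section{Concluding remarks}\label{sec:discussion}

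On a convex piecewise-affine plateau, tangential sampling noise is the only obstruction to convergence. On a symmetry orbit that noise is absent, and yet the conjecture fails for generic problems at principal orbits of nonpolar actions. The failure includes the standard schedule $\alpha_k=\alpha_0/\sqrt{k+1}$, and it is stable under invariant perturbations of the summands.

The condition $\alpha_k=o(1/\log k)$ plays a second role in our proof. Besides controlling large deviations of the noise, it makes the error $e^{-c/\alpha_k}$ left by optimal truncation summable. This is why convergence at an orbit for all polynomial schedules implies convergence for all admissible ones.

Theorem~\ref{thm:main} does not cover degenerate orbits, noncompact symmetry groups, or orbits on which a summand is nonsmooth. We also leave open which chains of subgroups can occur. Theorem~\ref{thm:threshold} shows that $H_2$ must be a torus and that the first nontrivial group can appear at any index.

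\section*{Statements and Declarations}

No numerical experiments were used. The proofs have not been independently verified by a human reader or a proof assistant.

\end{document}
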